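# Robustness from the Optimizer Alone: Spectral Descent Attains a Large Margin on Every Separated Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a margin steepest descent reaches in deep ReLU networks when its norm is the spectral norm, the geometry behind Muon and Shampoo. Take any $m$ points in the unit ball whose two classes are $\Delta$ apart, and a randomly initialized network of depth $L\ge3$ whose width exceeds the input dimension and is nearly linear in $m$. We show that: (a) spectral flow reaches a spectral margin of at least $c^L\Delta^6/\log^3m$ and keeps it forever; (b) discrete-time Muon with momentum reaches a margin of the same form; (c) for some datasets, every network of fixed depth loses a power of $\log m$, and networks of depth two lose a power of $m$. The spectral margin is a certified radius of adversarial robustness and never exceeds $\Delta/2$. Ordinary training in this geometry therefore yields robust networks whose margin is polynomially related to the global optimum, up to logarithms. On the nearly orthogonal data where gradient flow is known to give two-layer networks of robustness radius $O(m^{-1/2})$, spectral flow gives a constant radius.

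## 1 Introduction

When many networks fit a training set, the optimizer decides which one is returned. For homogeneous networks, Tsilivis, Gronich, Kempe and Vardi (2024) described this choice for all steepest descent methods. Once the data are fitted, a soft margin measured in the norm of the algorithm cannot decrease, and the limit directions are KKT points of the corresponding max-margin problem.

This identifies the problem that each algorithm works on. It does not say how well that problem is solved, or whether the choice of norm improves the classifier. The problem is non-convex, and its KKT points need not be even locally optimal (Vardi, Shamir and Srebro, 2022). The bias can also do harm. On nearly orthogonal data, all Euclidean KKT points of two-layer ReLU networks have adversarial examples, although robust networks exist (Vardi, Yehudai and Shamir, 2022).

We address both questions for the spectral norm. Our main result assumes nothing about the data except that points with different labels are not close.

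**Our contributions.** We prove that spectral flow on a ReLU network of depth at least three attains a margin of $c^L\Delta^6/\log^3m$ and never falls below it (Theorem 3.6). The bound is independent of the dimension and the width. Fitting the data is part of the conclusion, and neither adversarial training nor a constraint on the weights is used.

Two consequences follow. The KKT points selected by the flow have margin at least $c^L(\gamma^\star)^6/\log^3m$, where $\gamma^\star$ is the best margin of any 1-Lipschitz function (Corollary 3.7). Also, a network of fixed width learns any separated distribution on the ball with vanishing robust test error (Corollary 3.8).

Theorem 3.9 treats Muon with finite steps, momentum and inexact orthogonalization. Section 4 separates spectral descent from gradient descent and sign descent. It also shows that the depth and the logarithmic loss are necessary.

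### 1.1 Related Work

Lyu and Li (2020) proved margin monotonicity and the KKT property for gradient flow, and Tsilivis et al. (2024) extended both to arbitrary norms. Fan et al. (2025) showed that Muon maximizes the spectral margin of linear models. Gronich and Vardi (2026) proved the KKT property for Muon and Adam on smooth homogeneous networks, assuming convergence to a direction of positive margin. For non-linear networks, these results do not bound the limiting margin in terms of the data.

Chizat and Bach (2020) proved global optimality of the Euclidean margin for infinitely wide two-layer networks, under convergence assumptions. The closest precedent for our strategy is Telgarsky (2022). He showed that gradient flow on two-layer networks gains a margin of order the squared tangent kernel margin near initialization, and then keeps it by monotonicity. We use the same two stages. The tangent kernel margin can be as small as $m^{-1/2}$ on separated data. Our main point is that its spectral counterpart is at least polynomial in $\Delta/\log m$ on every dataset. Davis and Drusvyatskiy (2025) linked the speed of spectral updates to large nuclear norms of gradients. Roy and Chakraborty (2026) bounded the training loss of Muon on wide two-layer networks.

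The non-robustness of gradient descent extends to clustered data (Frei et al., 2023; Li et al., 2025). Known provable remedies change the labels (Li et al., 2025), the activation (Min and Vidal, 2025), or the objective (Zhang et al., 2020). Certification through products of spectral norms is standard (Tsuzuku et al., 2018). Newhouse et al. (2025) observed empirically that Muon helps to train networks with small Lipschitz bounds.

## 2 Background

**Learning Setup.** The training set is $(x_i,y_i)_{i\le m}$, with $m\ge2$, $x_i$ in the unit ball of $\mathbb R^d$, and $y_i\in\{\pm1\}$. For $\theta=(W_1,\dots,W_L)$ and $\sigma=\max(\cdot,0)$, let
$$h_0(x)=(x,b),\qquad h_l(x)=\sigma(W_lh_{l-1}(x))\quad(1\le l<L),\qquad f(x;\theta)=W_Lh_{L-1}(x).$$
All hidden layers have width $k$. The coordinate $b\in[0,1]$ provides first-layer biases, and $b=1$ unless stated otherwise. The loss is
$$\mathcal L(\theta)=\sum_ie^{-\alpha y_if(x_i;\theta)},$$
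where $\alpha>0$ is an output scale. The initialization $\theta^0$ has independent $\mathcal N(0,1/k)$ entries.

We write $\|\cdot\|$ for the Euclidean norm of vectors and the spectral norm of matrices, and $\|\cdot\|_*$ for the nuclear norm. On parameters we use $\|\theta\|=\max_l\|W_l\|$, with dual norm $\|G\|_\star=\sum_l\|G_l\|_*$. The *spectral margin* is
$$\gamma(\theta)=\frac{\min_iy_if(x_i;\theta)}{\prod_l\|W_l\|}.$$
The denominator bounds the Lipschitz constant of $f$ in $x$. Hence every $x$ with $\|x-x_i\|<\gamma(\theta)$ receives the label $y_i$.

**Algorithms.** A *spectral flow* is an absolutely continuous path from $\theta^0$ such that, for almost every $t$ and some Clarke subgradient $G\in\partial\mathcal L(\theta_t)$,
$$\frac{dW_l}{dt}=-\eta_l(t)\,(O_l+\lambda_lW_l),\qquad \|O_l\|\le1,\quad\langle O_l,G_l\rangle=\|G_l\|_*.\tag{1}$$
The rates $\eta_l(t)\in[0,1]$ are measurable, with $\eta_{L-1}\equiv1$, so any other layer may be frozen. The weight decay $\lambda_l\in[0,1/10]$ is optional. Solutions exist (Appendix A.4), and our results hold for all of them.

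With $\eta_l\equiv1$ and $\lambda_l=0$, Equation (1) is steepest flow for $\|\theta\|$, run at unit speed. This is the continuous-time form of Muon without momentum and of Shampoo without accumulation (Bernstein and Newhouse, 2024).

**Assumptions & Technical Points.** Each theorem specifies a target radius $R$. Given $R$ and $\delta\in(0,1/2)$, we assume:

- **(A1) Separation.** There are $N\ge2$ labelled *anchors* $(u_i,y_i')$ in the unit ball. Anchors with different labels are at distance at least $\Delta\in(0,2]$. Every training point is within $R$ of an anchor with the same label.
- **(A2) Width.** $k\ge d+1$ and $k\ge C^L\,(N/R+1/R^2)\log(N/\delta)$.
- **(A3) Scale.** $\alpha\ge(\log m)/R$.

The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. The training set itself can serve as the set of anchors, with $N=m$. Points of the same class may be arbitrarily close.

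Rescaling the layers changes only $\alpha$ and the coefficients in (1). For example, He initialization with inputs $\sqrt d\,h_0(x)$ corresponds to $\alpha$ of order $\sqrt k$, so (A3) then holds once $k\ge C(\log m)^2/R^2$.

Call $g=(g_1,\dots,g_L)$ a *backpropagation gradient* at $(x,\theta)$ if
$$g_l=v_lh_{l-1}^\top,\qquad v_L=1,\qquad v_l=D_lW_{l+1}^\top v_{l+1},\tag{2}$$
where $D_l$ is diagonal with entries in $\partial\sigma((W_lh_{l-1})_j)$. Since $D_lW_lh_{l-1}=h_l$, we have
$$\langle g_l,W_l\rangle=f(x;\theta)\quad\text{for every }l.\tag{3}$$
Every element of $\partial_\theta f(x;\theta)$ is a convex combination of backpropagation gradients (Clarke, 1990, Theorem 2.3.9). Along any absolutely continuous path, for almost every $t$, we have $d\mathcal L/dt=\langle G,d\theta/dt\rangle$ for all $G\in\partial\mathcal L(\theta_t)$ (Davis et al., 2020, Theorem 5.8).

## 3 Theory

We first show that a spectral margin, once gained, is kept. We then show that a large one is gained close to initialization.

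### 3.1 The Soft Spectral Margin Increases

Put $F=-\log\mathcal L$ and $\tilde\gamma=F/(\alpha\prod_l\|W_l\|)$. Since $F\le\alpha\min_iy_if(x_i;\theta)$, we have $\tilde\gamma\le\gamma$. For $G\in\partial\mathcal L(\theta)$, write
$$Q:=-\frac{G}{\alpha\mathcal L}=\sum_ip_iy_ig^{(i)},\qquad p_i=\frac{e^{-\alpha y_if(x_i;\theta)}}{\mathcal L},\qquad g^{(i)}\in\partial_\theta f(x_i;\theta).$$
The next statement is a layerwise version of Theorem 3.1 of Tsilivis et al. (2024).

**Theorem 3.1.** *Suppose $\lambda_l\|W_l^0\|\le1$ for all $l$. Along a spectral flow, for almost every $t$,*
$$\frac{dF}{dt}\ge\alpha\sum_l\eta_l\,(1-\lambda_l\|W_l\|)\,\|Q_l\|_*\ge0.\tag{4}$$
*If $F(\theta_{t_0})>0$, then $\tilde\gamma(\theta_t)$ is non-decreasing for $t\ge t_0$.*

*Proof.* Equation (1) gives $\frac d{dt}\|W_l\|\le\eta_l(1-\lambda_l\|W_l\|)$, so $\lambda_l\|W_l\|\le1$ at all times. By the chain rule,
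$$\frac{dF}{dt}=\alpha\sum_l\eta_l\big(\|Q_l\|_*-\lambda_l\langle Q_l,W_l\rangle\big),$$
which implies (4). By (3),
$$\|Q_l\|_*\|W_l\|\ge\langle Q_l,W_l\rangle=\sum_ip_iy_if(x_i;\theta)\ge F/\alpha.$$
When $F>0$, no $W_l$ vanishes, and therefore
$$\frac{d\log F}{dt}\ge\sum_l\frac{\eta_l(1-\lambda_l\|W_l\|)}{\|W_l\|}\ge\sum_l\frac{d\log\|W_l\|}{dt}.\qquad\square$$

### 3.2 Gradients Have Large Nuclear Norm

To use (4), we need a lower bound on $\|Q_{L-1}\|_*$ that holds for all weights $p$. It must hold on a spectral ball whose radius does not shrink with the width. Many activation patterns change inside such a ball, and convexity lets us avoid tracking them.

Write $h=h_{L-2}$, $V=W_{L-1}$ and $a=W_L^\top$. For a fixed square matrix $A$, define
$$\Psi_\theta(z)=\sum_j|a_j|\,\sigma((Vz)_j),\qquad \Gamma_\theta(x,y)=\Psi_\theta\big(h(x)\big)-\Psi_\theta\big((I-yA)h(x)\big).$$
The function $\Psi_\theta$ is convex. At initialization, it is close to $\|z\|/\pi$ for each fixed $z$. Thus $\Gamma$ measures how much $I-yA$ shortens the features of a point with label $y$.

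**Definition 3.2.** For $\mu\in(0,1]$, the initialization is *$\mu$-good* if $\|\theta^0\|\le4$ and there is a matrix $A$ with $\|A\|\le1$ such that, at every anchor,
$$\Gamma_{\theta^0}(u_i,y_i')\ge2\mu\qquad\text{and}\qquad|f(u_i;\theta^0)|\le R.$$

Let $B=3L\,5^L$.

**Lemma 3.3.** *Let $\theta^0$ be $\mu$-good, $\rho\le\mu/(2B)$ and $\|\theta-\theta^0\|\le\rho$. Let $Q$ be a convex combination of terms $yg$, where $g$ is a backpropagation gradient at $(x,\theta)$ and $x$ is a point of the unit ball within $\rho$ of an anchor with label $y$. Then $\|Q_{L-1}\|_*\ge\mu/5$.*

*Proof.* All weight matrices have norm at most $5$, and $\|I-yA\|\le2$. Changing one layer at a time shows that $\Gamma$ is $B$-Lipschitz in $\theta$. It is also $B$-Lipschitz in $x$. Hence $\Gamma_\theta(x,y)\ge\mu$ at all the points in question.

Set $U=\operatorname{diag}(\operatorname{sign}a)\,VA$. This matrix does not depend on $x$, and $\|U\|\le5$. By (2),
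$$\langle g_{L-1},U\rangle=\langle\zeta,Ah(x)\rangle,\qquad \zeta=V^\top D_{L-1}|a|.$$
The vector $\zeta$ is a subgradient of $\Psi_\theta$ at $h(x)$, so
$$y\langle\zeta,Ah(x)\rangle\ge\Psi_\theta(h(x))-\Psi_\theta\big(h(x)-yAh(x)\big)\ge\mu.$$
Averaging gives $5\|Q_{L-1}\|_*\ge\langle Q_{L-1},U\rangle\ge\mu$. $\square$

**Proposition 3.4.** *Let $\theta^0$ be $\mu$-good, $\rho=\mu/(2B)$ and $R\le\mu\rho/(200\cdot5^L)$. Under (A1) and (A3), every spectral flow satisfies $\gamma(\theta_t)\ge R$ for all $t\ge\rho/2$.*

*Proof.* By (A1), $|f(x_i;\theta^0)|\le R+4^LR$. Together with (A3), this gives
$$F(\theta^0)/\alpha\ge-(2+4^L)R\ge-3\mu\rho/200.\tag{5}$$
While $\|\theta_t-\theta^0\|\le\rho$, we have $\lambda_l\|W_l\|\le1/2$ and the speed is at most $2$. The flow therefore stays in this ball until $t_0=\rho/2$. There, (4) and Lemma 3.3 give $dF/dt\ge\alpha\mu/10$. Consequently
$$F(\theta_{t_0})/\alpha\ge7\mu\rho/200\ge5^LR,\qquad\|\theta_{t_0}\|\le5.\tag{6}$$
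So $\tilde\gamma(\theta_{t_0})\ge R$, and Theorem 3.1 completes the proof. $\square$

After time $t_0$, the weights and features may move arbitrarily far from their initial values.

### 3.3 A Large Margin on Every Separated Dataset

It remains to find $A$. The kernel of a random ReLU layer is a power series in the cosine between two inputs. Its terms of degree above $s\approx(\log N)/\Delta^2$ are negligible between anchors with different labels, yet they carry total mass of order $s^{-3/2}$. In this high-degree component the two classes are almost orthogonal. We let $A$ act there as $+1$ on one class and $-1$ on the other. Appendix A.1 carries this out at finite width.

**Proposition 3.5.** *There is an absolute constant $c_0>0$ with the following property. Let $L\ge3$, $\mu=c_0^L\Delta^3/\log^{3/2}N$ and $R\le\mu^2$. Under (A1) and (A2), with probability at least $1-\delta/2$, the initialization is $\mu$-good and satisfies $2^{-L}\le\|h_l(u_i)\|\le\sqrt2$ for all $l<L$ and $i\le N$.*

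Propositions 3.4 and 3.5 together give our main result.

**Theorem 3.6.** *Let $L\ge3$ and*
$$R=c^L\,\frac{\Delta^6}{\log^3N}.$$
*Under (A1)–(A3), with probability at least $1-\delta$ over the initialization, every spectral flow satisfies*
$$\gamma(\theta_t)\ge R\qquad\text{for all }t\ge1.$$
*In particular, at all these times, every point at distance less than $R$ from a training point $x_i$ is classified as $y_i$.*

The event in the theorem depends only on the anchors and the initialization.

We next compare this margin with the global optimum. Let $\gamma^\star$ be the supremum of $\min_iy_i\varphi(x_i)$ over all 1-Lipschitz functions $\varphi$. It bounds the spectral margin of networks of every depth and width.

**Corollary 3.7.** *Suppose both labels occur. In Theorem 3.6, take the training points as anchors and let $\Delta$ be the distance between the classes. Run steepest flow for $\|\theta\|$. With probability at least $1-\delta$, every limit point $\bar\theta$ of $\theta_t/\|\theta_t\|$ is the direction of a KKT point of*
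$$\min\tfrac12\|\theta\|^2\quad\text{subject to}\quad y_if(x_i;\theta)\ge1\ \text{ for all }i,$$
*and satisfies*
$$\min_iy_if(x_i;\bar\theta)\ge c^L(\gamma^\star)^6/\log^3m.$$

*Proof.* By Lemma 3.3, the speed of steepest flow is bounded below on the ball of radius $\rho$. The flow therefore reaches a point satisfying (6) in finite time. At that point $\mathcal L<1$ and $F/(\alpha\|\theta\|^L)\ge R$. Theorems 3.1 and 3.4 of Tsilivis et al. (2024) state that, once $\mathcal L<1$, this ratio is non-decreasing and all limit directions are KKT directions. Finally, $\gamma^\star\le\Delta/2$. $\square$

**Corollary 3.8.** *Let $\mathcal D$ be a distribution on the unit ball whose class supports are $\Delta$ apart. Let $L$ and $R$ be as in Theorem 3.6, and suppose $N$ points of the support form an $R/4$-net of it. Train on $m$ independent samples, under (A2) and (A3). With probability at least $1-\delta$ over the initialization, for all $t\ge1$,*
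$$\Pr_{(x,y)\sim\mathcal D}\big[\exists x':\ \|x'-x\|<R/2,\ \ yf(x';\theta_t)\le0\big]\le\mathcal E,$$
*where $\mathcal E$ depends only on the sample and $\mathbb E\,\mathcal E\le N/m$.*

*Proof.* Use the net as anchors and partition the support by nearest anchor. Each cell has diameter at most $R/2$ and carries a single label. By Theorem 3.6, a cell containing a training point contributes no error. Let $\mathcal E$ be the mass of the other cells. A cell of mass $w$ contributes $w(1-w)^m\le1/m$ to its expectation. $\square$

Such an $N$ always exists, because $R$ decreases only logarithmically in $N$. If the support has $r$-nets of size $(C_0/r)^{d'}$ for all $r\le1$, with $C_0\ge3$ and $d'\geq1$, one can take $\log N=O\big(d'(L+\log(C_0d'/\Delta))\big)$. The radius and the sample size then depend on the intrinsic dimension $d'$ and not on $d$.

### 3.4 Muon with Momentum and Finite Steps

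Full-batch Muon (Jordan et al., 2024), with momentum $\beta\in[0,1)$ and $M_{-1}=0$, is
$$M_t=\beta M_{t-1}+G_t,\qquad\theta_{t+1}=\theta_t-\eta\,O_t.$$
Here $G_t$ is the gradient of $\mathcal L$ at $\theta_t$, computed by backpropagation. We allow inexact orthogonalization, and require only that $\|O_{t,l}\|\le1$ and $\langle O_{t,l},M_{t,l}\rangle\ge\frac12\|M_{t,l}\|_*$ in each layer.

**Theorem 3.9.** *Let $L\ge3$ and $R=c^L(\Delta^2/\log N)^8$, and assume (A1)–(A3). There is $\rho>0$, depending only on $L$, $\Delta$ and $N$, such that the following holds with probability at least $1-\delta$. For every $\beta\in[0,1)$ and every $0<\eta\le(1-\beta)R/\alpha$, Muon satisfies $\gamma(\theta_T)\ge R$ at $T=\lfloor\rho/\eta\rfloor$.*

The proof is in Appendix A.2. This guarantee is for a finite horizon. We do not claim that it persists forever, since discrete Muon need not descend on non-smooth losses (Parshakova et al., 2026).

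## 4 Comparisons and Limits

### 4.1 Other Norms Give Non-Robust Networks

We compare the algorithms at depth two, where the negative results for gradient descent were proved. Our argument applies at that depth whenever the two classes span subspaces at a positive angle.

**Theorem 4.1.** *Let $L=2$ and $b\in[0,1]$. Suppose the anchors are unit vectors and, for some $\omega\in(0,1]$,*
$$\|z_++z_-\|^2\ge\omega\,(\|z_+\|^2+\|z_-\|^2)$$
*whenever $z_\pm$ lies in the span of the anchors with label $\pm1$. Let $R=c\,\omega^2$. Assume (A1), (A3), $k\ge d+1$ and $k\ge CR^{-2}\log(N/\delta)$. With probability at least $1-\delta$, every spectral flow has $\gamma(\theta_t)\ge R$ for all $t\ge1$.*

The proof is at the end of Appendix A.1.

**Gradient descent.** Vardi, Yehudai and Shamir (2022) consider inputs of norm $\sqrt d$ with
$$3m\big(1+\max_{i\ne j}|\langle x_i,x_j\rangle|\big)\le d+1,$$
where each class holds a constant fraction of the points. They prove that, at every Euclidean KKT point of a two-layer ReLU network with hidden biases, perturbations of norm $O(\sqrt{d/m})$ flip the prediction at all training points.

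After dividing the inputs by $\sqrt d$, this is our model with $b=d^{-1/2}$. The Gram matrix has spectrum in $[2/3,4/3]$, so $\omega=1/2$ is admissible. On the same data and architecture, the limit of any gradient flow that fits the data has robustness radius $O(m^{-1/2})$. Spectral flow has radius $\Omega(1)$, which is optimal up to a constant.

**Sign descent.** Take $x_i=e_i\in\mathbb R^m$, balanced labels, $b=0$ and a frozen output layer. Theorem 4.1 applies with $\omega=1$.

Now run $dW_1/dt=-\operatorname{sign}(G_1)$ with $\operatorname{sign}(0)=0$. The entry $(j,i)$ grows at unit speed if it starts positive and $\operatorname{sign}a_j=y_i$. All other entries stay bounded. If $m\ge C\log k$, then with high probability both signs occur among the $a_j$ and every row has at least $m/8$ growing entries.

Let $z=(16/m)\sum_iy_ie_i$. At $x_i-y_iz$ and for large $t$, all neurons with $\operatorname{sign}a_j=y_i$ are inactive and all others are active. The point is misclassified, so the robustness radius is at most $16/\sqrt m$.

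### 4.2 The Depth and the Logarithm Are Necessary

**Theorem 4.2.** *Fix $L\ge2$. For all sufficiently large $m$, there are $m$ labelled unit vectors in dimension $O(\log m)$, at pairwise distances at least $1$, on which every network of depth $L$ and any widths satisfies*
$$\gamma(\theta)\le CL^{3/2}\sqrt{\frac{\log\log m}{\log m}}.$$
*For $L=2$, the bound improves to $\gamma(\theta)\le C\sqrt{(\log m)/m}$.*

The proof is in Appendix A.3. At constant separation and fixed depth $L\ge3$, the best spectral margin that can be guaranteed on all datasets is therefore $(\log m)^{-\Theta(1)}$. Spectral flow attains a margin of this form.

## 5 Conclusion

In the spectral geometry, the implicit bias of steepest descent comes with a quantitative guarantee for deep ReLU networks: every separated dataset is fitted with a certified radius polynomial in $\Delta/\log m$. The result concerns scaling, and its constants are too small to give useful certificates on benchmarks.

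Several questions remain. (a) What are the sharp exponents of $\Delta$ and $\log m$? (b) Can another initialization remove the exponential dependence on depth? (c) Does the guarantee hold for output scales below (A3)? (d) Does it hold for mini-batch Muon, or for discrete Muon at all times?

## A Proof Details

### A.1 Random Initializations Are Good

The first lemma turns an inequality between Gram matrices into the matrix $A$.

**Lemma A.1.** *Let $\phi_1,\dots,\phi_N$ have Gram matrix $\hat K$. Suppose $\hat K+\nu I\succeq E\succeq0$, where $\nu\ge0$ and $E_{ij}=0$ whenever $y_i'\ne y_j'$. Then there is $A$ with $\|A\|\le1$ such that, for all $i$,*
$$\|\phi_i\|^2-\|\phi_i-y_i'A\phi_i\|^2\ge E_{ii}/2-5\nu.$$

*Proof.* Let $J=\operatorname{diag}(y')$ and $\psi_i=E^{1/2}e_i$. Since $J$ commutes with $E$, we have $J\psi_i=y_i'\psi_i$.

By hypothesis, $(\phi_i,\sqrt\nu e_i)\mapsto\psi_i$ defines a linear contraction on the span of these vectors. Extend it by zero on the orthogonal complement, and let $T$ be its restriction to the first factor. Then $\|T\|\le1$, and $t_i=T\phi_i$ satisfies $\|t_i-\psi_i\|^2\le\nu$.

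Put $A=T^\top JT$. The component of $t_i$ in the $(-y_i')$-eigenspace of $J$ has squared norm at most $\nu$. Hence
$$y_i'\langle\phi_i,A\phi_i\rangle\ge\|t_i\|^2-2\nu,\qquad\|A\phi_i\|\le\|t_i\|.$$
The quantity in the statement is therefore at least $\|t_i\|^2-4\nu$. Finally, $\|t_i\|^2\ge E_{ii}/2-\nu$. $\square$

**Proof of Proposition 3.5.** Each weight matrix has at most $k$ rows and $k$ columns. By the standard bound for Gaussian matrices, $\|\theta^0\|\le4$ except with probability $Le^{-2k}$.

Put $\varepsilon=4^{-L}\Delta^2\le1/16$. For small $c_0$ we have $R\le\mu\le\varepsilon$. We expose the layers in order. By (A2), the failure probabilities below add up to at most $\delta/2$.

*Step 1: separation survives the early layers.* For unit vectors $z,z'$ and a standard Gaussian vector $w$, Cho and Saul (2009) give
$$2\,\mathbb E\,\sigma(\langle w,z\rangle)\sigma(\langle w,z'\rangle)=\kappa(\langle z,z'\rangle),\qquad\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}\pi.$$
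The products are sub-exponential. By Bernstein's inequality and a union bound, in every hidden layer $l$,
$$\big|2\langle\sigma(W_l^0z),\sigma(W_l^0z')\rangle-\kappa(\langle z,z'\rangle)\big|\le\varepsilon\tag{7}$$
for all $z,z'$ among the normalized vectors $h_{l-1}(u_i)/\|h_{l-1}(u_i)\|$. Taking $z=z'$ shows that each layer multiplies squared norms by a factor in $[1/4,1]$. This proves the stated norm bounds.

All cosines between the vectors $h_l(u_i)$ are non-negative, including for $l=0$. Let $\varepsilon_l$ be the minimum of $1-\cos$ over pairs with different labels. For such a pair $u,u'$,
$$\|h_0(u)\|^2\|h_0(u')\|^2-\langle h_0(u),h_0(u')\rangle^2\ge\|u-u'\|^2,$$
so $\varepsilon_0\ge\Delta^2/8$.

Since $\kappa(1)=1$ and $\kappa'\ge1/2$ on $[0,1]$, Equation (7) gives $\varepsilon_l\ge\varepsilon_{l-1}/2-4\varepsilon$. By induction, $\varepsilon_l\ge4^{-l}\Delta^2/8$ for $l\le L-3$. Writing $z_i=h_{L-3}(u_i)/\|h_{L-3}(u_i)\|$, we conclude that
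$$0\le\langle z_i,z_j\rangle\le1-\varepsilon\qquad\text{whenever }y_i'\ne y_j'.$$

*Step 2: high degrees decouple the classes.* High Hadamard powers are a known tool for bounding kernel eigenvalues (see Oymak and Soltanolkotabi, 2020). Here we use them to obtain a block structure. From $\kappa''(t)=1/(\pi\sqrt{1-t^2})$,
$$\kappa(t)=\frac1\pi+\frac t2+\frac1\pi\sum_{j\ge0}\binom{2j}j\frac{t^{2j+2}}{4^j(2j+1)(2j+2)}.$$
Let $s=\lceil\log(100N)/\varepsilon\rceil$. Let $\kappa_s$ be the part of this series with $j\ge s$, and put $\tau=\kappa_s(1)$. Since $\binom{2j}j4^{-j}\ge1/(2\sqrt j)$, the terms with $s\le j<2s$ give $\tau\ge s^{-3/2}/150$. For small $c_0$ it follows that
$$2^{-L}\tau/25\ge10\mu.\tag{8}$$
For $t\in[0,1-\varepsilon]$, we have $0\le\kappa_s(t)\le\tau e^{-s\varepsilon}\le\tau/(100N)$.

Let $K$ and $K_s$ have entries $\kappa(\langle z_i,z_j\rangle)$ and $\kappa_s(\langle z_i,z_j\rangle)$. The Schur product theorem gives $K\succeq K_s\succeq0$. Obtain $E$ from $K_s$ by setting the entries between different classes to zero. The removed part has norm at most $\tau/100$, so
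$$E\succeq0,\qquad E_{ii}=\tau,\qquad K\succeq E-\tfrac\tau{100}I.\tag{9}$$

*Step 3: finite width.* The matrix $K$ may be nearly singular, so we use a regularized comparison, as in Avron et al. (2017). Let $\phi_i=\sqrt2\,\sigma(W_{L-2}^0z_i)$. Their Gram matrix $\hat K$ is the average of $k$ independent copies of $\xi\xi^\top$, where
$$\xi=\big(\sqrt2\,\sigma(\langle w,z_i\rangle)\big)_{i\le N},\qquad\mathbb E\,\xi\xi^\top=K.$$
By Jensen's inequality, $\mathbb E\exp(\|\xi\|^2/(8N))\le\sqrt2$. Put $\vartheta=\tau/100$, $\Lambda=CN\log(N/\tau)$ and $\tilde\xi=\xi\,\mathbf 1\{\|\xi\|^2\le\Lambda\}$. Then $\tilde K=\mathbb E\,\tilde\xi\tilde\xi^\top$ satisfies $\tilde K\succeq K-\vartheta I$.

The random matrix
$$(\tilde K+\vartheta I)^{-1/2}(\tilde\xi\tilde\xi^\top+\vartheta I)(\tilde K+\vartheta I)^{-1/2}$$
is positive semidefinite, has mean $I$, and has norm at most $1+\Lambda/\vartheta$. By the matrix Chernoff bound (Tropp, 2012), the average of $k$ copies dominates $I/2$ except with probability $N\exp\big(-k/(8+8\Lambda/\vartheta)\big)$. This is small enough by (A2), since $\Lambda/\vartheta\le CN/\mu^2\le CN/R$.

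On this event $\hat K+\vartheta I\succeq K/2$. With (9), we get
$$\hat K+\tfrac{3\tau}{200}I\succeq E/2.$$

*Step 4: the matrix $A$.* Lemma A.1 gives $A$ with
$$\|\phi_i\|^2-\|\phi_i-y_i'A\phi_i\|^2\ge\tau/6.$$
By (7), $\|\phi_i\|^2\le2$, so the two norms differ by at least $\tau/17$. Since $h(u_i)=\|h_{L-3}(u_i)\|\,\phi_i/\sqrt2$, Equation (8) yields
$$\|h(u_i)\|-\|(I-y_i'A)h(u_i)\|\ge10\mu.\tag{10}$$

*Step 5: the last two layers.* The $2N$ vectors in (10) have norm at most $\sqrt2$ and are independent of $(V,a)$. For each such vector $z$, the value $\Psi_{\theta^0}(z)$ is $\|z\|$ times an average of $k$ independent sub-exponential variables with mean $1/\pi$. Bernstein's inequality gives $|\Psi_{\theta^0}(z)-\|z\|/\pi|\le\mu/2$ for all of them. Hence
$$\Gamma_{\theta^0}(u_i,y_i')\ge10\mu/\pi-\mu\ge2\mu.$$
Given the hidden layers, $f(u_i;\theta^0)$ is a centered Gaussian with variance $\|h_{L-1}(u_i)\|^2/k\le C/k$. Thus $|f(u_i;\theta^0)|\le R$ for all $i$. This step uses only $k\ge CR^{-2}\log(N/\delta)$. $\square$

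**Proof of Theorem 4.1.** Here $h=h_0$. The Gram matrix of the vectors $h_0(u_i)$ dominates that of the $u_i$. By hypothesis, the latter dominates $\omega$ times its own within-class part. Lemma A.1 with $\nu=0$ then gives (10) with $\mu=\omega/60$. The bound on $\|\theta^0\|$ and Step 5 show that $\theta^0$ is $\mu$-good. Apply Proposition 3.4. $\square$

### A.2 Proof of Theorem 3.9

Finite steps require control of the gradients of all layers. The next lemma follows the perturbation scheme of Allen-Zhu et al. (2019).

**Lemma A.2.** *In the setting of Proposition 3.5, fix $\rho\in[R,1]$. Outside a further event of probability $\delta/2$, the following holds. For every anchor $u$, every $x$ in the unit ball with $\|x-u\|\le\rho$, and every $\theta$ with $\|\theta-\theta^0\|\le\rho$, each backpropagation gradient $g$ at $(x,\theta)$ satisfies*
$$\|g-g^0\|_\star\le C^L\rho^{1/4},$$
*where $g^0$ is the gradient at $(u,\theta^0)$.*

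*Proof.* A superscript $0$ refers to $(u,\theta^0)$. In each layer, the vectors of pre-activations and activations change by at most $C^L\rho$.

The initial pre-activations of a layer are conditionally independent Gaussians with variance at least $4^{-L}/k$. By Hoeffding's inequality, at most $C^L\rho^{2/3}k$ of them have absolute value below $\rho^{2/3}/\sqrt k$. At most $C^L\rho^{2/3}k$ of the others can reach or cross zero. So $D_l-D_l^0$ is supported on at most $\varphi k$ coordinates, where $\varphi=C^L\rho^{2/3}$.

Condition on $W_{l+1}^0h_l^0$ and on all the other matrices. This determines $v_{l+1}^0$. With $\hat h=h_l^0/\|h_l^0\|$ and a standard Gaussian vector $\xi$, Equation (3) lets us write
$$(W_{l+1}^0)^\top v_{l+1}^0=\frac{f(u;\theta^0)}{\|h_l^0\|}\,\hat h+\frac{\|v_{l+1}^0\|}{\sqrt k}\big(\xi-\langle\hat h,\xi\rangle\hat h\big).$$
The function $\xi\mapsto\max_{|S|\le\varphi k}\|\xi_S\|$ is 1-Lipschitz. By Hölder's inequality with eighth moments, its mean is at most $C\varphi^{3/8}\sqrt k$. Apply Gaussian concentration to this function and to $\langle\hat h,\xi\rangle$, with a union bound over anchors and layers. Using (A2) and $|f(u;\theta^0)|\le R$, we obtain
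$$\|(D_l-D_l^0)(W_{l+1}^0)^\top v_{l+1}^0\|\le C^L\rho^{1/4}.$$
Therefore
$$\|v_l-v_l^0\|\le C^L\rho^{1/4}+5^L\rho+4\|v_{l+1}-v_{l+1}^0\|.$$
Backward induction and $g_l=v_lh_{l-1}^\top$ complete the proof. $\square$

**Proof of Theorem 3.9.** Let $\mu$ be as in Proposition 3.5. Choose $\rho=c_1^L\mu^4$, with an absolute constant $c_1$ so small that $\rho\le\mu/B^2$ and the bound in Lemma A.2 is at most $\epsilon:=\mu/100$. For small $c$, the radius in the theorem satisfies $R\le\mu\rho/(200\cdot5^L)$. In particular, (5) holds. All iterates up to time $T$ lie within $\rho$ of $\theta^0$.

Let $q_i^t=y_if(x_i;\theta_t)$. Let $\bar g_i$ be $y_i$ times the gradient at $\theta^0$ and at the anchor of $x_i$, so that $\|\bar g_i\|_\star\le B$. Lebourg's mean value theorem and Lemma A.2 give
$$q_i^{t+1}-q_i^t\ge\eta\,\langle\bar g_i,-O_t\rangle-\eta\epsilon,\qquad|q_i^{t+1}-q_i^t|\le B\eta.\tag{11}$$

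Let $\hat p$ be the probability vector with $\hat p_i\propto\sum_{j=0}^t\beta^je^{-\alpha q_i^{t-j}}$. A positive multiple of $-M_t$ lies within $\epsilon$ of $\sum_i\hat p_i\bar g_i$ in the dual norm. By Lemma 3.3, that sum has dual norm at least $\mu/5$. Hence
$$\sum_i\hat p_i\langle\bar g_i,-O_t\rangle\ge\tfrac12(\mu/5-\epsilon)-\epsilon.\tag{12}$$

By the mean value theorem,
$$F(\theta_{t+1})-F(\theta_t)=\alpha\sum_i\tilde p_i\,(q_i^{t+1}-q_i^t),$$
where $\tilde p$ is the probability vector with $\tilde p_i\propto e^{-\alpha\tilde q_i}$, for some $\tilde q$ on the segment from $q^t$ to $q^{t+1}$.

We compare $\hat p$ with $\tilde p$, as in the linear analyses of Zhang et al. (2024) and Fan et al. (2025). Put $\iota=\alpha B\eta\le(1-\beta)BR$. Then $\alpha|\tilde q_i-q_i^{t-j}|\le\iota(j+1)$. The weights $\beta^j$ on $\{0,\dots,t\}$ define a law that is stochastically dominated by the geometric law, so
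$$1-BR\le\frac{\sum_j\beta^je^{\alpha(\tilde q_i-q_i^{t-j})}}{\sum_j\beta^j}\le\frac{(1-\beta)e^\iota}{1-\beta e^\iota}\le1+4BR.$$
It follows that $\|\hat p-\tilde p\|_1\le10BR$. Combining this with (11) and (12),
$$F(\theta_{t+1})-F(\theta_t)\ge\alpha\eta\big(\mu/10-\tfrac52\epsilon-10B^2R\big)\ge\alpha\eta\mu/20.$$
By (A3), $\alpha\ge1$, so $\eta\le R\le\rho/2$ and $\eta T\ge\rho/2$. With (5), we get $F(\theta_T)/\alpha\ge\mu\rho/100$. Since $\|\theta_T\|\le5$, we conclude that $\gamma(\theta_T)\ge R$. $\square$

### A.3 Proof of Theorem 4.2

Let $d=\lceil24\log m\rceil$. Draw the $x_i$ uniformly from $\{\pm d^{-1/2}\}^d$ and the $y_i$ uniformly from $\{\pm1\}$, all independently. By Hoeffding's inequality, all pairwise distances are at least $1$, except with probability $1/(2m)$.

Let $\mathcal G_0=\{\langle w,h_0(\cdot)\rangle:\|w\|\le1\}$. Let $\mathcal G_l$ be the absolutely convex hull of $\{\sigma\circ\varphi:\varphi\in\mathcal G_{l-1}\}$. All these functions are bounded by $\sqrt2$ on the cube. By the contraction inequality (Ledoux and Talagrand, 1991), applied layer by layer as in Neyshabur et al. (2015), the Rademacher complexity of $\mathcal G_l$ is at most $2^l\sqrt{2/m}$.

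Symmetrization, one more contraction and Markov's inequality now give a separated sample such that, for all $l<L$ and $\varphi\in\mathcal G_l$,
$$\Big|\frac1m\sum_iy_i\varphi(x_i)\Big|\le Z,\qquad\Big|\frac1m\sum_i\varphi(x_i)^2-\mathbb E\varphi^2\Big|\le Z,\qquad Z=\frac{C2^L}{\sqrt m}.\tag{13}$$

Fix a network, normalized so that $\|W_l\|=1$ for all $l$. Its margin is at most $\frac1m\sum_iy_if(x_i)$. If $L=2$, then $\|W_1\|_F\le\sqrt{d+1}$. By Cauchy–Schwarz, $f\in\sqrt{d+1}\,\mathcal G_1$, and (13) proves the claim for that case.

For general $L$, we approximate the network by one with low-rank layers. Let
$$s=\Big\lfloor\frac{\log m}{4L\log(d+1)}\Big\rfloor\ge1,\qquad r=(d+1)^s,$$
so that $r^L\le m^{1/4}$. Set $\tilde h_0=h_0$, $H_l=\sigma(W_l\tilde h_{l-1})$ and $\tilde h_l=\Pi_lH_l$. Here $\Pi_l$ is the orthogonal projection onto the span of the Fourier–Walsh coefficients $\hat H_l(S)$ with $|S|\le s$. It has rank at most $r$.

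The map $H_l$ is 1-Lipschitz. Writing $x^{\oplus j}$ for $x$ with its $j$-th sign flipped,
$$\sum_S|S|\,\|\hat H_l(S)\|^2=\sum_{j\le d}\mathbb E\Big\|\frac{H_l(x)-H_l(x^{\oplus j})}2\Big\|^2\le1.$$
Hence $\mathbb E\|H_l-\tilde h_l\|^2\le1/s$. We now transfer this bound to the sample.

We claim that $\langle z,\tilde h_l\rangle\in r^{l/2}\mathcal G_l$ for every unit vector $z$. This holds for $l=0$. For the induction step, $\tilde h_{l-1}$ takes values in a subspace of dimension at most $r$. Project the rows $w_j$ of $W_l$ onto that subspace, so that $\sum_j\|w_j\|^2\le r$. The $j$-th coordinate of $H_l$ lies in $\|w_j\|\,r^{(l-1)/2}\mathcal G_l$, and Cauchy–Schwarz proves the claim.

It follows that $\|H_l-\tilde h_l\|^2=\|H_l\|^2-\|\tilde h_l\|^2$ is a linear combination of squares of elements of $\mathcal G_l$. The absolute values of its coefficients sum to at most $r^l+r^{l+1}\le2r^L$. By (13), its sample mean is at most $1/s+2r^LZ$.

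Finally, $\|h_l-\tilde h_l\|\le\|h_{l-1}-\tilde h_{l-1}\|+\|H_l-\tilde h_l\|$. Summing over the layers and using (13) for $W_L\tilde h_{L-1}$,
$$\frac1m\sum_iy_if(x_i)\le r^{L/2}Z+L\sqrt{1/s+2r^LZ}.$$
For large $m$, the right-hand side is at most $CL^{3/2}\sqrt{\log\log m/\log m}$. $\square$

### A.4 Existence of Spectral Flows

Replace $\mathcal L$ by a mollification. Equation (1) becomes a differential inclusion with convex compact values and linear growth, measurable in $t$ and upper semicontinuous in $\theta$. It therefore has a global solution.

Let the mollification radius tend to zero. Along a subsequence, the paths converge locally uniformly, and the gradients and directions converge weakly to some $G\in\partial\mathcal L(\theta_t)$ and some $O$ with $\|O\|\le1$. Passing to the limit in the energy identity, by weak lower semicontinuity,
$$\mathcal L(\theta^0)-\mathcal L(\theta_T)\ge\int_0^T\sum_l\eta_l\big(\|G_l\|_*+\lambda_l\langle G_l,W_l\rangle\big)\,dt.$$
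By the chain rule, the left-hand side equals the same integral with $\langle G_l,O_l\rangle$ in place of $\|G_l\|_*$. Hence $\langle G_l,O_l\rangle=\|G_l\|_*$ for almost every $t$ with $\eta_l(t)>0$. Where $\eta_l(t)=0$, the choice of $O_l$ is immaterial, so the limit solves (1). $\square$
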